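\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{One Constraint Tightening for All Unknown Linear Systems with a Given Order and Achievable Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint tightenings in data-driven predictive control typically rely on controllability and observability constants, informative offline data, or a compact set of models. We show that two numbers can replace this knowledge. Consider all discrete-time linear time-invariant systems of order at most $n$ for which some unknown, strictly proper linear controller of order at most $n$ attains a gap-metric stability margin of at least $1/\gamma$. We construct one output-feedback controller that uses neither a model nor offline data. On every such system, it keeps the peak of the input and the measured output within a factor $\kappa$ of the smallest peak attainable with full knowledge of the system, its initial state, and all future disturbances and noise. For fixed dimensions, $\kappa$ is polynomial in $\gamma$. The systems may be unstable, non-minimum phase, and arbitrarily slow. The result yields a tightening that is valid on the whole class from the first time step. For systems with $n$ inputs and outputs, we show that the degree of the polynomial must grow with $n$. This is an existence result: $\kappa$ is very large, and we claim neither computational efficiency nor convergence.
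\end{abstract}

\section{Introduction}

Data-driven model predictive control (MPC) predicts with measured trajectories in place of a model~\cite{Willems,Coulson,Berberich21}. When the measurements are noisy, hard constraints can only be guaranteed if the predictions keep a distance from the constraint boundary. Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite{Berberich20} derived such a tightening. It depends on a controllability constant $\Gamma$ and on observability constants $\rho_k$, which they compute from noise-free data, and the tolerable noise level depends on the unknown system. In~\cite{Kloeppelt}, $\Gamma$ is approximated from disturbed data, but without a guaranteed bound. The recent scheme in~\cite{Wang} certifies its tightening from sufficiently informative noisy data, given state measurements or a single-input single-output system of known order. Other approaches assume model error bounds over a finite horizon~\cite{Furieri} or a known decay rate~\cite{Tanaskovic}.

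This raises a basic question: what has to be known about a system in order to bound its deviation from a planned trajectory? A designer who has the model needs a controller with a reasonable stability margin. We prove that, for systems of bounded order, it is enough to know that such a controller \emph{exists}.

More precisely, let $\cG(n,\gamma)$ contain all linear time-invariant (LTI) systems with $m$ inputs, $p$ outputs, and order at most $n$ for which some strictly proper LTI controller of order at most $n$ attains a gap-metric margin of at least $1/\gamma$. Our main result, Theorem~\ref{thm:main}, provides one controller whose closed-loop peak is, on every system in $\cG(n,\gamma)$, at most
\begin{align}\label{eq:kappa_intro}
\kappa\le\big(n(m+p)\gamma\big)^{cmn^3}
\end{align}
times the smallest peak attainable in hindsight. Here, $c$ is an absolute constant. The bound includes the learning transient, and it holds for arbitrary initial states, disturbances, and noise. No safe initial controller is required.

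Adaptive control offers related guarantees. M{\aa}rtensson~\cite{Martensson} showed that the order of a stabilizing controller suffices for asymptotic stabilization, but without a uniform transient bound. Uniform gain bounds under output feedback are known for finite or compact model sets~\cite{Buchstaller,Miller,Kjellqvist}, which can be covered by finitely many linear controllers~\cite{Anderson}. The black-box methods in~\cite{Ho,ChenHazan,ChenGhai} use state measurements together with full actuation or quantitative controllability. The class $\cG(n,\gamma)$ is different, since its members can have modes on arbitrarily slow time scales and in arbitrarily narrow frequency bands. In general, $\Gamma$ is unbounded on this class, and no finite family of LTI controllers covers it. To our knowledge, no uniform peak bound was known for it.

The proposed controller discards models that contradict the data, as in unfalsified control~\cite{Safonov}, and it alternates between closed-loop experiments and redesign, as in~\cite{Lee}. Each unsuccessful experiment may amplify the signals, so their number must be bounded independently of the system. Two steps achieve this. First, we remove from the selected model all poles that the experiments could not have verified, and we show that this preserves a stability margin. Second, we show that any two models explaining a failure locate its cause in overlapping frequency bands. A piercing theorem from combinatorial geometry~\cite{Kaiser,Alon} then supplies a few test frequencies that serve all these models at once.

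Section~\ref{sec:setting} introduces the setting, and Section~\ref{sec:scheme} describes the controller. Section~\ref{sec:theory} proves the peak bound and derives the constraint tightening. Section~\ref{sec:lower} gives a lower bound, Section~\ref{sec:example} discusses an example, and Section~\ref{sec:conclusion} concludes.

\section{Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\bT$ for the unit circle. Signals vanish at negative times. We set $|w|_T=\sup_{t<T}\|w_t\|$, where $T=\infty$ is allowed. Transfer functions $F(\zeta)=\sum_{k\ge0}F_k\zeta^k$ are written in the delay variable $\zeta$ and act by convolution. Thus, $F$ is stable if it has no pole in $|\zeta|\le1$, and strictly proper if $F(0)=0$. For stable $F$, let
\begin{align*}
\|F\|_\infty=\max_{|\zeta|\le1}\|F(\zeta)\|,\qquad \|F\|_1=\sum_{k\ge0}\|F_k\|.
\end{align*}
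Then $\|F\|_\infty\le\|F\|_1$ and $|Fw|_T\le\|F\|_1|w|_T$.

The system to be controlled is
\begin{align}\label{eq:plant}
\tilde y=Gu+f,\qquad w=(u,\tilde y),
\end{align}
with input $u_t\in\mathbb{R}^m$, measured output $\tilde y_t\in\mathbb{R}^p$, and a proper real-rational $G$. The unknown sequence $f$ is arbitrary and may be unbounded. It collects the effects of the initial state, process disturbances, and measurement noise. A controller is a deterministic rule that selects $u_t$ from $\tilde y_0,\dots,\tilde y_{t-1}$. We compare it with the best peak in hindsight,
\begin{align}\label{eq:opt}
J^*(G,f)=\inf_{u^\circ}\big|(u^\circ,Gu^\circ+f)\big|_\infty .
\end{align}

\begin{definition}\label{def:class}
Let $n\ge1$ and $\gamma\ge1$. We write $G\in\cG(n,\gamma)$ if $G$ has order at most $n$ and there is a strictly proper real-rational $C$ of order at most $n$ such that
\begin{align*}
\Pi=\begin{bmatrix}I\\G\end{bmatrix}(I-CG)^{-1}\begin{bmatrix}I&-C\end{bmatrix}
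\end{align*}
is stable and $\|\Pi\|_\infty\le\gamma$.
\end{definition}

The number $1/\|\Pi\|_\infty$ is the gap-metric stability margin of the loop $u=C\tilde y$, see~\cite{Georgiou}. This loop maps the signal in~\eqref{eq:opt} to $w$ via $I-\Pi$. A model-based linear design therefore needs a bound on $\|\Pi\|_\infty$ in order to bound $|w|_\infty/J^*$. We assume that $n$ and $\gamma$ are known, whereas $G$ and $C$ are not. Throughout, we use the constants
\begin{align}\label{eq:constants}
\begin{split}
&N=4n,\qquad \Lambda=100N^3(m+p)^2\gamma,\\
&L=\Lambda^{11},\qquad \lambda=L^{2N+5},\qquad \nu=\lambda^{-10N}.
\end{split}
\end{align}

For a finite list $\cA$ of points in the open unit disc, possibly with repetitions, let $\cR(\cA)$ be the set of matrix functions
\begin{align*}
F(\zeta)=\frac{P(\zeta)}{\prod_{a\in\cA}(1-\bar a\zeta)},\qquad \deg P\le|\cA|,
\end{align*}
with polynomial $P$. We call the points $a\in\cA$ poles and write $\sigma_a=1-|a|$. Under multiplication of such functions, the lists are concatenated.

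\begin{definition}\label{def:cand}
A \emph{candidate} is a real-rational square matrix $U$ with inverse $V$, partitioned as
\begin{align*}
U=\begin{bmatrix}K\\R\end{bmatrix},\qquad V=\begin{bmatrix}V_K&V_R\end{bmatrix},
\end{align*}
where $K$ has $m$ rows and $R$ has $p$ rows, such that
\begin{enumerate}
\item $U,V\in\cR(\cA)$ for a list $\cA$ of $N$ points that is closed under conjugation,
\item $\|U\|_\infty\le3\gamma$ and $\|V\|_\infty\le3\gamma$,
\item the last $p$ columns of $K(0)$ vanish.
\end{enumerate}
We fix one such list $\cA(U)$ for each candidate.
\end{definition}

A candidate combines a model $Rw=0$ with a controller $Kw=0$. The matrix $U(0)$ is block triangular, so its two diagonal blocks have inverses of norm at most $3\gamma$.

\begin{lemma}\label{lem:true}
For each $G\in\cG(n,\gamma)$, there is a candidate with $R\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]=0$.
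\end{lemma}
\begin{proof}
Take normalized left coprime factorizations $G=M_G^{-1}N_G$ and $C=M_C^{-1}N_C$, and set $R=[-N_G\ \ M_G]$ and $K=[M_C\ \ {-N_C}]$. Both are stable, have order at most $n$, and have orthonormal rows on $\bT$. Since the loop is internally stable, $V=U^{-1}$ is stable. These facts are standard~\cite{Zhou}. Both $U$ and $V$ have order at most $2n$, which gives 1) after padding the list with zeros. Further, $V_KK$ projects onto $\ker R$ along $\ker K$, so $V_KK=\Pi$ and $V_RR=I-\Pi$. Hence $\|V\|_\infty\le2\gamma+1$, while $\|U\|_\infty\le\sqrt2$. Finally, 3) holds because $C(0)=0$.
\end{proof}

We need two estimates for rational functions. The first goes back to Boyd and Doyle~\cite{Boyd}. The second is an integrated Bernstein inequality, compare~\cite{Borwein}.

\begin{lemma}\label{lem:rational}
Let $F\in\cR(\cA)$.

(i) If $F$ is scalar and $\Phi$ is a bounded function on $\bT$ whose $k$-th Fourier coefficient is $F_k$ for all $k\ge1$, then $\sum_{k\ge1}|F_k|\le2|\cA|\sup|\Phi|$.

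(ii) For $\xi\in\bT$ and $0\le s_1\le s_2\le1$,
\begin{align}\label{eq:variation}
\begin{split}
&\|F((1-s_1)\xi)-F((1-s_2)\xi)\|\\
&\quad\le18\|F\|_\infty\sum_{a\in\cA}\min\Big\{\frac{\sigma_a}{|\xi-a|+s_1},\frac{s_2}{|\xi-a|}\Big\}.
\end{split}
\end{align}
\end{lemma}
\begin{proof}
(i) The Hankel matrix $H=(F_{j+k+1})_{j,k\ge0}$ has norm at most $\sup|\Phi|$. Its columns are coefficient sequences of functions in
\begin{align*}
\mathcal M=\Big\{P\big/\textstyle\prod_{a\in\cA}(1-\bar a\zeta)\ :\ \deg P<|\cA|\Big\},
\end{align*}
so its nuclear norm is at most $|\cA|\sup|\Phi|$. This norm bounds the absolute sums of the diagonal $F_1,F_3,\dots$ and of the superdiagonal $F_2,F_4,\dots$.

(ii) By multiplying with unit vectors on both sides, we may assume that $F$ is scalar. For $|\zeta|<1$ and $x=(\zeta^k)_{k\ge0}$, we have $F'(\zeta)=x^\top Hx$. The Takenaka--Malmquist functions
\begin{align*}
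\phi_i(\zeta)=\frac{\sqrt{1-|a_i|^2}}{1-\bar a_i\zeta}\prod_{l<i}\frac{\zeta-a_l}{1-\bar a_l\zeta}
\end{align*}
form an orthonormal basis of $\mathcal M$. Let $E$ be the orthogonal projector onto $\mathcal M$. Since $H=EH$ is symmetric, $H=EHE^\top$. Moreover, $\|E^\top x\|^2=\sum_i|\phi_i(\zeta)|^2$. Therefore,
\begin{align*}
|F'(\zeta)|\le\|F\|_\infty\sum_{a\in\cA}\frac{2\sigma_a}{|1-\bar a\zeta|^2}.
\end{align*}
For $\zeta=(1-s)\xi$, the number $|1-\bar a\zeta|$ is at least $s$ and at least $|\xi-a|-s$. Thus,
\begin{align}\label{eq:third}
|1-\bar a(1-s)\xi|\ge(|\xi-a|+s)/3 .
\end{align}
Integrating over $s\in[s_1,s_2]$ and using $\sigma_a\le|\xi-a|$ gives~\eqref{eq:variation}.
\end{proof}

Let $F\in\cR(\cA)$ have at most $m+p$ rows and columns. Applying (i) to each entry yields $\|F\|_1\le(m+p)^2(2|\cA|+1)\|F\|_\infty$. In particular,
\begin{align}\label{eq:l1}
\|F\|_1\le\Lambda\|F\|_\infty\quad\text{if }|\cA|\le8N,
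\end{align}
and every candidate satisfies $\|U\|_1,\|V\|_1\le\Lambda$.

Finally, a \emph{$d$-interval} is a union of at most $d$ closed intervals of the real line. We use the following case of a theorem of Alon; a sharper constant is due to Kaiser~\cite{Kaiser}.

\begin{theorem}[\cite{Alon}]\label{thm:pierce}
For any finite family of pairwise intersecting $d$-intervals, there is a set of at most $2d^2$ points that meets every member.
\end{theorem}

\section{Robust data-driven controller}\label{sec:scheme}

The controller repeatedly selects a candidate that explains the closed-loop data, simplifies it, and tests the associated linear controller. Section~\ref{sec:prune} describes the simplification and Section~\ref{sec:alg} the overall scheme.

\subsection{Pruning a candidate}\label{sec:prune}

A \emph{resolution} is a $1$-Lipschitz function $\delta:\mathbb{C}\to(0,1]$ with $\delta(\bar\zeta)=\delta(\zeta)$. It will record how finely the frequencies near $\zeta$ have been explored.

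Let a candidate $U$ and a resolution $\delta$ be given. The $N+1$ intervals $(\theta/L,\theta L)$ with
\begin{align*}
\theta\in\{L^{-4},L^{-6},\dots,L^{-2N-4}\}
\end{align*}
are disjoint. We choose $\theta$ such that its interval contains none of the $N$ numbers $\sigma_a/\delta(a)$, $a\in\cA(U)$. This splits $\cA(U)$ into the list $\cA_1$ of poles with $\sigma_a\ge\theta L\delta(a)$ and the list $\cA_2$ of poles with $\sigma_a\le\theta\delta(a)/L$.

Let $b(\zeta)=\prod_{a\in\cA_1}(\zeta-a)/(1-\bar a\zeta)$. For $F\in\{U,V\}$, let $g$ be the part of the Fourier series of $F/b$ on $\bT$ with indices $k\ge1$, and define
\begin{align}\label{eq:prune}
\hat F=F-bg.
\end{align}
We call $(\hat U,\hat V)$ the pruned candidate and partition it as in Definition~\ref{def:cand}. It has real coefficients, and $\hat U(0)=U(0)$.

\subsection{Proposed scheme}\label{sec:alg}

A \emph{trial} is specified by a matrix $\hat K$, a finite set $\Xi\subset\bT$ that is closed under conjugation, and a standard basis vector $e_i\in\mathbb{R}^m$. If it starts at time $t_0$, its \emph{record} is the signal
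\begin{align}\label{eq:record}
\omega_k=\frac{w_{t_0+k}}{\mu},\quad k\ge0,\qquad \mu=\frac{2\Lambda|w|_{t_0}}{\nu}.
\end{align}
During the trial, $u_{t_0+k}$ is chosen such that
\begin{align}\label{eq:law}
(\hat K\omega)_k=v_ke_i,\qquad v_k=\frac1{|\Xi|}\sum_{\xi\in\Xi}\bar\xi^{\,k}\in[-1,1].
\end{align}
This determines $u_{t_0+k}$ from earlier measurements, because $\hat K(0)$ consists of an invertible block followed by zeros. The trial ends after $T$ steps, where $T$ is the smallest integer with
\begin{align}\label{eq:stop}
T\ge10N\quad\text{and}\quad|\omega|_T\ge L .
\end{align}
If there is no such $T$, it runs forever. A candidate \emph{explains} a completed trial if $|R\omega|_T\le\nu$.

Trials are grouped into rounds, and rounds into cycles. Round $j$ of a cycle uses a frequency set $\Xi_j$, and $T_j$ denotes the duration of its shortest trial. For $j\ge1$, the resolution available before round $j$ is
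\begin{align}\label{eq:delta}
\delta_j(\zeta)=\min\Big\{1,\ \min_{0\le l<j}\Big(\dist(\zeta,\Xi_l)+\frac1{T_l}\Big)\Big\}.
\end{align}
A pole $a$ is \emph{unresolved} in round $j$ if $\delta_j(a)>2L^2\sigma_a$. For a candidate $U$, let $S_j(U)$ be the set of all $\xi\in\bT$ such that
\begin{align}\label{eq:band}
|\xi-a|+1/T_j\le L^2\sigma_a
\end{align}
for some $a\in\cA(U)$ that is unresolved in round $j$.

\begin{Algorithm}\label{alg:main}
\normalfont\textbf{Data-driven controller for $\cG(n,\gamma)$}
\begin{enumerate}
\item Apply $u_t=0$ until a nonzero measurement has been received.
\item Start a new cycle with $j=0$, $\hat K=[I\ \ 0]$, and $\Xi_0=\Xi_1=\{1\}$.
\item Run round $j$, which consists of the $m$ trials $(\hat K,\Xi_j,e_i)$, $i=1,\dots,m$. Let $\cU_j$ be the set of candidates that explain all trials of the current cycle so far. If $\cU_j=\emptyset$ or $j=2N+1$, go to 2).
\item If $j\ge1$, choose a set of at most $2(N+1)^2$ points of $\bT$ that meets $S_j(U)$ for every $U\in\cU_j$. Add these points and their conjugates to $\Xi_j$ to obtain $\Xi_{j+1}$.
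\item Select any $U^\star\in\cU_j$ and prune it with the resolution $\delta_{j+1}$ to obtain a new $\hat K$. Increase $j$ by one and go to 3).
\end{enumerate}
\end{Algorithm}

Proposition~\ref{prop:overlap} below shows that step 4) can always be carried out. This step is executed at most $2N$ times per cycle, so
\begin{align}\label{eq:Xi}
|\Xi_j|\le1+8N(N+1)^2\le\Lambda .
\end{align}

\section{Theoretical guarantees}\label{sec:theory}

Section~\ref{sec:errors} bounds the errors of pruning and identification. Section~\ref{sec:rounds} shows that a cycle ends only when every candidate has been refuted. The closed-loop guarantees follow in Section~\ref{sec:main}.

\subsection{Error bounds}\label{sec:errors}

\begin{lemma}\label{lem:prune}
A pruned candidate satisfies $\hat U,\hat V\in\cR(\cA_1)$ and $\|\hat U\|_1,\|\hat V\|_1\le\Lambda$. For $\xi\in\bT$, $z=(1-\theta\delta(\xi))\xi$, and $F\in\{U,V\}$,
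\begin{align}\label{eq:prune_err}
\|\hat F(\xi)-F(z)\|\le\Lambda^2/L .
\end{align}
Moreover, $\|I-\hat V\hat U\|_1\le2\Lambda^4/L$.
\end{lemma}
\begin{proof}
A partial fraction decomposition gives
\begin{align*}
\frac Fb=\frac{P_1}{\prod_{a\in\cA_1}(\zeta-a)}+\frac{P_2}{\prod_{a\in\cA_2}(1-\bar a\zeta)}
\end{align*}
with $\deg P_1<|\cA_1|$ and $\deg P_2\le|\cA_2|$. The first term has only negative Fourier indices, so $g$ is the second term minus $P_2(0)$. Hence $g\in\cR(\cA_2)$ and $\hat F\in\cR(\cA_1)$.

Since $|b|=1$ on $\bT$, Lemma~\ref{lem:rational}(i) bounds the $1$-norm of each entry of $g$ by $6N\gamma$. Each entry of $\hat F$ thus has $\infty$-norm at most $3\gamma(2N+1)$ and $1$-norm at most $3\gamma(2N+1)^2$. This gives $\|g\|_1,\|\hat F\|_1\le\Lambda$.

The Lipschitz property of $\delta$, together with $\sigma_a\le|\xi-a|$ and $\theta L\le1$, implies
\begin{align*}
\theta\delta(\xi)&\le\theta\delta(a)+\theta|\xi-a|\le2|\xi-a|/L,&&a\in\cA_1,\\
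\sigma_a&\le\big(\theta\delta(\xi)+|\xi-a|\big)/L,&&a\in\cA_2.
\end{align*}
Apply~\eqref{eq:variation} to $\hat F$ with $(s_1,s_2)=(0,\theta\delta(\xi))$, and to $g$ with $(s_1,s_2)=(\theta\delta(\xi),1)$. Since $g(0)=0$ and $|b(z)|\le1$,
\begin{align*}
\|\hat F(\xi)-F(z)\|&\le\|\hat F(\xi)-\hat F(z)\|+\|g(z)\|\\
&\le54N\Lambda/L,
\end{align*}
which proves~\eqref{eq:prune_err}. As $V(z)U(z)=I$, we obtain $\|I-\hat V\hat U\|_\infty\le2\Lambda^3/L$. The last claim follows from~\eqref{eq:l1}.
\end{proof}

Thus, the frequency response of the pruned candidate reproduces the values of the original one on a curve inside the disc, and $\hat U$ remains stably invertible. We show next that the data determine the model on this curve. This requires a bound on the records.

\begin{lemma}\label{lem:growth}
Suppose that a candidate and a number $\eta\ge1$ satisfy $\|(R\omega)_k\|\le\eta$ throughout a trial, which may be infinite. Then $\|\omega_k\|\le L^{10N}\eta$ throughout this trial.
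\end{lemma}
\begin{proof}
Let $c_k=\max\{\eta,|\omega|_k\}$, so $c_0=\eta$. Solving~\eqref{eq:law} for the input part of $\omega_k$ bounds this part by $\Lambda(1+\Lambda c_k)\le2\Lambda^2c_k$. Solving for the output part in $(R\omega)_k$ then bounds that part by $\Lambda(1+2\Lambda^3+\Lambda)c_k$. Hence $c_{k+1}\le Lc_k$, which covers the steps $k<10N$. A step $k\ge10N$ is executed only if $|\omega|_k<L$, and then $c_{k+1}\le L^2\eta$.
\end{proof}

\begin{lemma}\label{lem:ident}
Let $j\ge1$ and $U^1,U^2\in\cU_{j-1}$. For $\xi\in\bT$, $\theta\in[L^{-2N-4},1]$, and $z=(1-\theta\delta_j(\xi))\xi$,
\begin{align*}
\|R^1(z)V_K^2(z)\|\le1/L .
\end{align*}
\end{lemma}
\begin{proof}
Write $F=R^1V_K^2$ and $\delta=\delta_j(\xi)$. By~\eqref{eq:delta}, there are a round $l<j$ and $\xi'\in\Xi_l$ such that $T=T_l$ satisfies
\begin{align}\label{eq:near}
|\xi-\xi'|+1/T\le3\delta .
\end{align}

\emph{(a) A bound along the radius to $\xi'$.} Let $\hat K$ and $v$ belong to round $l$. Let $\Omega$ be the matrix signal whose columns are the $m$ records of this round for $k<T$, and which is zero for $k\ge T$. By Lemma~\ref{lem:growth}, the columns are bounded by $L^{10N}$. The columns of $R^1\Omega$, $R^2\Omega$, and $\hat K\Omega-vI$ are therefore bounded by $\nu$ for $k<T$, and by $1+\Lambda L^{10N}$ for $k\ge T$.

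Let $r\ge0$ satisfy $r^T\le\nu$. We evaluate all transfer functions at $\zeta=r\xi'$ and set
\begin{align*}
W=(1-r)\sum_{k\ge0}\Omega_k\zeta^k,\qquad \chi=(1-r)\sum_{k\ge0}v_k\zeta^k .
\end{align*}
With $\nu_1=L^{10N+1}\nu$, summing the above bounds gives
\begin{align*}
\|R^1W\|,\ \|R^2W\|,\ \|\hat KW-\chi I\|\le\nu_1 .
\end{align*}
The number $\chi$ is the average of $(1-r)/(1-\bar\xi''\zeta)$ over $\xi''\in\Xi_l$. All these terms have positive real part, and one equals $1$. Thus $|\chi|\ge1/\Lambda$ by~\eqref{eq:Xi}.

The square matrix $X=K^2W$ satisfies $\|W-V_K^2X\|=\|V_R^2R^2W\|\le\Lambda\nu_1$. Consequently,
\begin{align*}
\|FX\|,\ \|\hat KV_K^2X-\chi I\|\le2\Lambda^2\nu_1\le1/(2\Lambda).
\end{align*}
Hence $X$ is invertible with $\|X^{-1}\|\le2\Lambda^3$, and
\begin{align}\label{eq:ray}
\|F(r\xi')\|\le4\Lambda^5\nu_1\le L^{10N+2}\nu .
\end{align}

\emph{(b) Continuation to $z$.} Let $h=\min\{1,30N\delta\}\ge\delta$ and $r_0=\lambda^{-h}$. By~\eqref{eq:stop} and~\eqref{eq:near}, $hT\ge10N$. Thus~\eqref{eq:ray} holds on the segment $\mathcal I=\{r\xi':r_0^2\le r\le r_0\}$. Its length is
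\begin{align*}
r_0(1-r_0)\ge(1-2^{-h})/\lambda\ge\delta/(2\lambda),
\end{align*}
and each of its points is within $4\delta+2h\ln\lambda\le\lambda\delta$ of $z$.

Write $F=P/\prod_a(1-\bar a\zeta)$ with $2N$ factors and $\deg P\le2N$. Lagrange interpolation at $2N+1$ equidistant points of $\mathcal I$ gives
\begin{align*}
\|P(z)\|&\le\sum_{i=0}^{2N}\frac{(4N\lambda^2)^{2N}}{i!\,(2N-i)!}\max_{\mathcal I}\|P\|\\
&\le(4e\lambda^2)^{2N}\max_{\mathcal I}\|P\|.
\end{align*}
Since $|1-\bar az|\ge\theta\delta$, we also have $|1-\bar a\zeta|\le(2\lambda/\theta)|1-\bar az|$ for $\zeta\in\mathcal I$. Using $\theta\lambda\ge L\ge8e$, we conclude that
\begin{align*}
\|F(z)\|&\le(8e\lambda^3/\theta)^{2N}L^{10N+2}\nu\\
&\le\lambda^{-2N}L^{10N+2}=L^{2-4N^2}\le1/L.\qedhere
\end{align*}
\end{proof}

\subsection{Feasibility and number of rounds}\label{sec:rounds}

The next result is the central step. A completed trial need not reveal which mode caused the growth of the signals. Nevertheless, all explanations must overlap in frequency.

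\begin{proposition}\label{prop:overlap}
Suppose that round $j\ge1$ has been completed. Then $S_j(U^1)\cap S_j(U^2)\ne\emptyset$ for all $U^1,U^2\in\cU_j$, and step 4) of Algorithm~\ref{alg:main} is feasible.
\end{proposition}
\begin{proof}
Let $(\hat U,\hat V)$ be the pruned version of $U^\star\in\cU_{j-1}$ that was used in round $j$, with parameter $\theta$. Let $T=T_j$, and let $\omega$ be the record of a trial of this round with duration $T$. For $U\in\cU_j$, define
\begin{align*}
\Delta=\hat RV_K,\qquad Q=\hat V_R\Delta K .
\end{align*}
Then $\|Q\|_1\le\Lambda^4$, and $Q$ has a list of at most $4N$ poles.

\emph{(a) $Q$ is small away from $S_j(U)$.} Let $\cA'$ consist of the poles in $\cA(U)$ that are unresolved in round $j$. Fix $\xi\in\bT$ and let $z=(1-\theta\delta_j(\xi))\xi$. Each other pole $a\in\cA(U)$ satisfies $\delta_j(\xi)\le3L^2|\xi-a|$, and hence $\theta\delta_j(\xi)/|\xi-a|\le1/L$. We decompose
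\begin{align*}
\Delta(\xi)={}&\big(\hat R(\xi)-R^\star(z)\big)V_K(\xi)+R^\star(z)V_K(z)\\
&+R^\star(z)\big(V_K(\xi)-V_K(z)\big).
\end{align*}
Bounding the three terms by Lemma~\ref{lem:prune}, Lemma~\ref{lem:ident}, and~\eqref{eq:variation}, respectively, we obtain
\begin{align}\label{eq:boundary}
\|\Delta(\xi)\|\le\frac{3\Lambda^3}L+18\Lambda^2\sum_{a\in\cA'}\frac{\sigma_a}{|\xi-a|}.
\end{align}
To extend this bound into the disc, consider
\begin{align*}
\psi(\zeta)=\frac{3\Lambda^3}L+18\Lambda^2\sum_{a\in\cA'}\Big(\frac{\sigma_a}{1-\bar a\zeta}\Big)^{1/2}
\end{align*}
with principal square roots. On the closed disc, each term is analytic and has argument in $(-\pi/4,\pi/4)$. Thus, $\sqrt2|\psi|$ is at least the sum of the moduli of the terms, and $\psi$ has no zeros. Since $\sigma_a\le|\xi-a|=|1-\bar a\xi|$, the bound~\eqref{eq:boundary} gives $\|\Delta/\psi\|\le\sqrt2$ on $\bT$. By the maximum principle, the same holds in the disc.

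Now let $\zeta=(1-1/T)\xi$ with $\xi\notin S_j(U)$. By~\eqref{eq:third} and~\eqref{eq:band}, $\sigma_a/|1-\bar a\zeta|\le3/L^2$ for all $a\in\cA'$. Hence $\|\Delta(\zeta)\|\le6\Lambda^3/L$, and
\begin{align}\label{eq:Qsmall}
\|Q((1-1/T)\xi)\|\le6\Lambda^5/L,\qquad\xi\in\bT\setminus S_j(U).
\end{align}

\emph{(b) $Q$ nearly fixes the record.} Since $V_KK+V_RR=I$,
\begin{align*}
\omega-Q\omega=(I-\hat V\hat U)\omega+\hat V_K\hat K\omega+\hat V_R\hat RV_RR\omega .
\end{align*}
We have $|\hat K\omega|_T\le1$, $|R\omega|_T\le\nu$, and $|\omega|_T\ge L$. Therefore,
\begin{align}\label{eq:fixed}
|\omega-Q\omega|_T\le\frac{2\Lambda^4}L|\omega|_T+\Lambda+\Lambda^3\nu\le\frac{3\Lambda^4}L|\omega|_T .
\end{align}

\emph{(c) The sets intersect.} Let $Q_1,Q_2$ correspond to $U^1,U^2$, and suppose that $S_j(U^1)\cap S_j(U^2)=\emptyset$. By~\eqref{eq:Qsmall}, the function $\zeta\mapsto(Q_1Q_2)((1-1/T)\zeta)$ has $\infty$-norm at most $6\Lambda^9/L$. By~\eqref{eq:l1}, its $1$-norm is at most $6\Lambda^{10}/L$. Since $(1-1/T)^{-k}\le e$ for $k<T$, this yields
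\begin{align*}
|Q_1Q_2\omega|_T\le17\Lambda^{10}|\omega|_T/L .
\end{align*}
On the other hand, \eqref{eq:fixed} gives
\begin{align*}
|\omega-Q_1Q_2\omega|_T&\le|\omega-Q_1\omega|_T+\Lambda^4|\omega-Q_2\omega|_T\\
&\le6\Lambda^8|\omega|_T/L .
\end{align*}
Adding both bounds gives $L\le17\Lambda^{10}+6\Lambda^8$, which contradicts $L=\Lambda^{11}$.

\emph{(d) Step 4) is feasible.} Each $S_j(U)$ is a union of at most $N$ closed arcs, so its angles in $[0,2\pi]$ form an $(N+1)$-interval. For $U\in\cU_j$, consider the tuples of $2(N+1)^2$ points of $\bT$ with an entry in $S_j(U)$. They form a closed subset of a compact space. By (c) and Theorem~\ref{thm:pierce}, any finitely many of these subsets intersect. Hence all of them have a common element.
\end{proof}

\begin{proposition}\label{prop:rounds}
If $\cU_j\ne\emptyset$, then $j\le2N$. In particular, a cycle ends only if no candidate explains all of its trials.
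\end{proposition}
\begin{proof}
Fix $U\in\cU_j$ and suppose that $j=2N+1$. In each round $l\le2N$ with $l\ge1$, step 4) adds a point of $S_l(U)$. Hence some $a_l\in\cA(U)$ is unresolved in round $l$ and satisfies
\begin{align}\label{eq:charge}
\dist(a_l,\Xi_{l+1})+1/T_l\le L^2\sigma_{a_l}.
\end{align}
By Proposition~\ref{prop:overlap}, $S_{2N+1}(U)\ne\emptyset$, so there is also a pole $a_{2N+1}\in\cA(U)$ that is unresolved in round $2N+1$.

Since $|\cA(U)|=N$, there are $k<l<i$ with $a_k=a_l=a_i=a$. From $\Xi_{k+1}\subseteq\Xi_l$ and~\eqref{eq:charge} for the rounds $k$ and $l$, we get
\begin{align*}
\delta_i(a)\le\dist(a,\Xi_l)+1/T_l\le2L^2\sigma_a .
\end{align*}
Thus $a$ is not unresolved in round $i$, a contradiction.
\end{proof}

In words, the first failure attributed to a pole reveals its frequency. The second one shows that this frequency has been excited for long enough. Neither the time scale of the pole nor its controllability enters the count.

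\subsection{Peak bound and constraint satisfaction}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\kappa=\lambda^{44mN(N+1)}$. For every $G\in\cG(n,\gamma)$ and every sequence $f$, the closed loop of~\eqref{eq:plant} and Algorithm~\ref{alg:main} satisfies
\begin{align}\label{eq:main}
\sup_{t\ge0}\|(u_t,\tilde y_t)\|\le\kappa\,J^*(G,f).
\end{align}
The constant $\kappa$ obeys~\eqref{eq:kappa_intro} with an absolute constant $c$.
\end{theorem}
\begin{proof}
Let $w^\circ=(u^\circ,Gu^\circ+f)$ have a finite peak $J=|w^\circ|_\infty$. It suffices to show that $|w|_\infty\le\kappa J$. The candidate $U$ from Lemma~\ref{lem:true} satisfies $Rw=Rw^\circ$, and hence $|Rw|_\infty\le\Lambda J$.

Consider a trial that starts at $t_0$, and let $M=|w|_{t_0}>0$. The samples before $t_0$ contribute at most $\Lambda M$ to $Rw$. Throughout the trial, we thus have
\begin{align}\label{eq:true_res}
\|(R\omega)_k\|\le\frac{\Lambda(J+M)}{\mu}\le\nu\max\{1,J/M\}.
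\end{align}
Lemma~\ref{lem:growth} with $\eta=\max\{1,J/M\}$ shows that, during the trial,
\begin{align*}
\|w_t\|\le2\Lambda L^{10N}\nu^{-1}\max\{M,J\}\le\lambda^{11N}\max\{M,J\}.
\end{align*}
A cycle has at most $2m(N+1)$ trials. If it starts with past peak $M$, then $\|w_t\|\le\sqrt\kappa\max\{M,J\}$ for as long as it lasts.

If a cycle starts with $M\ge J$, then $U$ explains all of its completed trials by~\eqref{eq:true_res}. By Proposition~\ref{prop:rounds}, such a cycle never ends. Every cycle that does end has therefore started with $M<J$, and its successor starts with $M\le\sqrt\kappa J$.

It remains to consider the beginning. If all measurements vanish, then $w=0$. Otherwise, the first nonzero sample $w_t$ has zero input part and satisfies $(Rw)_t=R(0)w_t$. The first cycle thus starts with $M\le\Lambda^2J\le\sqrt\kappa J$. Hence every cycle starts with $M\le\sqrt\kappa J$, which proves~\eqref{eq:main}.

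Finally, $\kappa=\Lambda^{484mN(N+1)(2N+5)}$ by~\eqref{eq:constants}, which gives~\eqref{eq:kappa_intro}.
\end{proof}

Theorem~\ref{thm:main} holds for each realized sequence $f$, so disturbances and noise may react to the closed loop. It allows us to use Algorithm~\ref{alg:main} as the ancillary controller of a tube-based MPC scheme~\cite{Mayne}. To this end, we separate the true output $y=Gu+f^0$ from its measurement $\tilde y=y+\varepsilon$, where $|\varepsilon|_\infty\le\bar\varepsilon$. Let $\bar w=(\bar u,\bar y)$ be a nominal trajectory, with $\bar w_t$ available at time $t$.

\begin{corollary}\label{cor:tight}
Let $G\in\cG(n,\gamma)$, and suppose that some input $u^\circ$, which need not be known, satisfies
\begin{align*}
|(u^\circ,Gu^\circ+f^0)-\bar w|_\infty\le\bar d .
\end{align*}
Run Algorithm~\ref{alg:main} with input $u-\bar u$ and measurement $\tilde y-\bar y$. Then, for all $t\ge0$,
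\begin{align}\label{eq:radius}
\|(u_t,y_t)-\bar w_t\|\le\kappa(\bar d+\bar\varepsilon)+\bar\varepsilon .
\end{align}
In particular, $(u_t,y_t)$ satisfies any constraint that $\bar w_t$ satisfies after tightening by this radius.
\end{corollary}
\begin{proof}
The deviations obey~\eqref{eq:plant} with $f=G\bar u+f^0+\varepsilon-\bar y$. The input $u^\circ-\bar u$ shows that $J^*(G,f)\le\bar d+\bar\varepsilon$. Now apply Theorem~\ref{thm:main} and $\|y_t-\tilde y_t\|\le\bar\varepsilon$.
\end{proof}

We mention two cases. First, take $\bar w=0$ and let the constraint set contain the unit ball. If $\bar\varepsilon\le1/(3\kappa)$, the constraints hold for all initial states and disturbances for which the peak could have been kept below $1/(3\kappa)$ in hindsight. This noise threshold is the same for every system in $\cG(n,\gamma)$.

Second, let $f^0=0$, and let $\tilde w^d$ be a record of an experiment of length $N_d$ that begins and ends with zero state. Assume that its noise is bounded by $\bar\varepsilon$, and extend it by zeros. A data-driven MPC scheme can plan with $\bar w_t=\sum_{k\ge0}\alpha_k\tilde w^d_{t-k}$. If any $N_d$ consecutive coefficients $\alpha_k$ have $1$-norm at most $\bar\alpha$, we may take $\bar d=\bar\alpha\bar\varepsilon$. The radius~\eqref{eq:radius} then has the form $\kappa\bar\varepsilon(1+\bar\alpha)+\bar\varepsilon$. As in~\cite{Berberich20}, it grows with the size of the coefficients, but it contains neither $\Gamma$ nor $\rho_k$ nor the prediction horizon.

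\section{A lower bound}\label{sec:lower}

With a known model, the controller $C$ achieves a factor in~\eqref{eq:main} that is linear in $\gamma$, by Lemma~\ref{lem:rational}(i) applied to $I-\Pi$. Without a model, the degree in $\gamma$ must grow with the dimensions. The proof adapts the adversary of Chen and Hazan~\cite{ChenHazan}.

\begin{proposition}\label{prop:lower}
Let $m=p=n\ge2$ and $\gamma\ge9$. For every controller, there are $G\in\cG(n,\gamma)$ and $f$ with $J^*(G,f)\le1$ such that
\begin{align*}
|w|_\infty\ge(\sqrt\gamma-2)^{\lfloor n/2\rfloor-1}.
\end{align*}
\end{proposition}
\begin{proof}
Let $s=\sqrt\gamma-2$ and $G=(I-\zeta A)^{-1}$ with $\|A\|\le s$. The controller $C=-\zeta A$ gives
\begin{align*}
\Pi=\begin{bmatrix}I-\zeta A\\I\end{bmatrix}\begin{bmatrix}I&\zeta A\end{bmatrix},\qquad\|\Pi\|_\infty\le(s+2)^2,
\end{align*}
so $G\in\cG(n,\gamma)$. For a unit vector $h_0$, let $f_t=A^th_0$. An input impulse $-h_0$ shows that $J^*\le1$. The measurements obey $\tilde y_0=u_0+h_0$ and $\tilde y_t=A\tilde y_{t-1}+u_t$.

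We construct $h_0$ and $A$ along the closed loop for $t\le\lfloor n/2\rfloor-1$. Once $u_t$ is chosen, pick a unit vector $h_t$ orthogonal to $u_0,\dots,u_t,h_0,\dots,h_{t-1}$. For $t\ge1$, set $Aq_{t-1}=sh_t$, where $q_0,q_1,\dots$ arise from $\tilde y_0,\tilde y_1,\dots$ by Gram--Schmidt orthonormalization. Then $h_t$ is orthogonal to all earlier measurements. Hence $c_t=q_t^\top\tilde y_t$ satisfies $c_0\ge1$ and
\begin{align*}
c_t\ge h_t^\top\tilde y_t=sc_{t-1}.
\end{align*}
In particular, each $q_t$ is well defined and $\|\tilde y_t\|\ge s^t$. Setting $A=0$ on the orthogonal complement of the vectors $q_{t-1}$ used above ensures $\|A\|\le s$.
\end{proof}

\section{Example}\label{sec:example}

The following family shows why Theorem~\ref{thm:main} cannot be obtained from bounds on system constants or from a finite controller covering. With the forward shift variable $z=1/\zeta$, let
\begin{align*}
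G_\beta=\frac{\beta^2}{(z-1-\beta)^2},\qquad0<\beta\le1 .
\end{align*}
A strictly proper observer-based controller of order two stabilizes $G_1$, so $G_1\in\cG(2,\gamma_0)$ for some $\gamma_0$. The substitution $\zeta\mapsto\beta\zeta/(1-(1-\beta)\zeta)$ maps the closed disc into itself, fixes the origin, preserves orders, and turns $G_1$ into $G_\beta$. Applying it to the controller as well shows that $G_\beta\in\cG(2,\gamma_0)$ for all $\beta$. Algorithm~\ref{alg:main} thus handles the entire family with one tightening.

In contrast, the constant $\Gamma$ of~\cite{Berberich20} bounds the input that steers the system to zero in $n$ steps, relative to the first $n$ free outputs. For the free response $y_t=(1+\beta)^t$, reaching $y_2=0$ requires $|u_0|=(1+\beta)^2/\beta^2$. Hence $\Gamma\ge\beta^{-2}$.

Moreover, every fixed LTI controller fails for small $\beta$. This is clear for $C=0$. Otherwise, write $C\sim c_0(z-1)^k$ near $z=1$, with $c_0\ne0$, and consider the closed-loop equation $(z-1-\beta)^2=\beta^2C$. If $k\ge0$, the substitution $z=1+\beta s$ gives the limit $(s-1)^2=C(1)$ as $\beta\to0$. If $k<0$, the substitution $z=1+\beta^{2/(2-k)}s$ gives the limit $s^{2-k}=c_0$. Both limits have a root with $\operatorname{Re}s>0$. By Hurwitz's theorem, the loop is unstable for all small $\beta$. Consequently, no finite set of LTI controllers contains a stabilizer for every $G_\beta$.

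\section{Conclusion}\label{sec:conclusion}

Bounds on the order and on the achievable stability margin suffice to control an unknown LTI system with a peak that is within a system-independent factor of the optimum in hindsight. This gives a constraint tightening that needs no controllability or observability constants and is valid while the controller is still learning.

The scheme is not intended for implementation as it stands. Its constant is very large, it searches over a non-convex set of models, and its test signal is never switched off. Open questions include the exact degree of $\kappa$ in $\gamma$, in particular for single-input single-output systems, and whether a convex scheme can achieve a comparable bound together with convergence.

\end{document}
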